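# Alicki–Fannes continuity from data processing, additivity and a single qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alicki–Fannes inequality gives the quantum conditional entropy a modulus of continuity that is independent of the conditioning system. Its known Rényi analogues rely on special properties of the divergence involved. We show that data processing and additivity are enough. For every quantum relative entropy with these two properties that is finite when its second argument has full rank, the optimized conditional entropy is uniformly continuous on full-rank states, independently of their spectra and of the finite dimension of the conditioning system. Analogous bounds hold for the optimized mutual information and for the distance to a convex set of bounded robustness. The bounds extend to all states if and only if the relative entropy is continuous along one line segment of qubit states. An equivalent condition is that its conditional entropy is continuous on two qubits. The modulus depends on the relative entropy and can decay arbitrarily slowly. We obtain Hölder bounds for the Belavkin–Staszewski entropy, the geometric Rényi divergences of order in $(0,2]$, and the Petz divergences of order in $(1,2]$.

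**Contents.** 1 Introduction · 2 Main results · 3 Preliminaries · 4 Technical tools and main theorems · 5 Continuity bounds for entropic quantities · 6 Belavkin–Staszewski, geometric and Petz divergences · 7 Discussion

## 1 Introduction

In many applications of the conditional entropy $H(A|B)$, the system $A$ is small and nothing is known about the size of $B$. A useful continuity bound must then be independent of $d_B$. Alicki and Fannes [1] proved the first such bound. In the form given by Winter [2], states at trace distance at most $\varepsilon$ satisfy
$$|H(A|B)_\rho-H(A|B)_\sigma|\le 2\varepsilon\log d_A+(1+\varepsilon)\,h_2\Big(\frac{\varepsilon}{1+\varepsilon}\Big),$$
where $h_2$ is the binary entropy. The optimal bound was found recently in [3].

Marwah and Dupuis [4] and Beigi and Goodarzi [5] obtained analogues for the sandwiched Rényi divergences $\widetilde D_\alpha$. Bluhm, Capel, Gondolf and Möbus [6] extended these to the distance $\widetilde D_{\alpha,\mathcal C}(\rho)=\inf_{\tau\in\mathcal C}\widetilde D_\alpha(\rho\|\tau)$ from a compact convex set containing a full-rank state. If this distance never exceeds $\log\kappa$, one of their bounds for $\alpha>1$ is
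$$|\widetilde D_{\alpha,\mathcal C}(\rho)-\widetilde D_{\alpha,\mathcal C}(\sigma)|\le\frac{\alpha}{\alpha-1}\log\big(1+\varepsilon\kappa^{\frac{\alpha-1}{\alpha}}\big).$$
Cheng and Liu [7] later determined the sharp moduli of the optimized Petz and sandwiched conditional entropies for $\alpha\in[1/2,1)$.

Each of these proofs uses the form of a particular divergence. The arguments of [6] rest on sub- and superadditivity in the first argument and on associated norms, and [6, Example 4.3] shows that superadditivity fails for the Petz and geometric divergences. Other divergences can also behave badly. For the Belavkin–Staszewski entropy, the non-optimized conditional entropy is discontinuous, and the bounds of [8] depend on smallest eigenvalues. Similar discontinuities occur for the geodesic divergences of [9]. This leaves the question of which relative entropies obey an Alicki–Fannes bound at all.

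We answer this question for optimized quantities. On full-rank states, every relative entropy does. On arbitrary states, the only obstruction is a discontinuity that is already visible on one qubit.

We use the axioms of Gour and Tomamichel [10]. They proved continuity on full-rank pairs, with estimates that deteriorate as the smallest eigenvalues decrease, and hence as the dimension grows. Classical divergences obeying data processing and additivity are mixtures of Rényi divergences on pairs of full support [11]. The quantum class is much larger [9, 12, 13], and its characterization is the subject of recent work [14]. Our proof uses no classification. It constructs exact conversions between pairs of states, which every relative entropy has to respect.

Section 2 states the results and Section 3 derives elementary consequences of the axioms. Section 4 contains the constructions. Section 5 applies them to entropic quantities, Section 6 gives explicit rates, and Section 7 discusses what remains open.

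## 2 Main results

A *relative entropy* $\mathbb D(\rho\|\tau)$ is a normalized, real-valued function of a state $\rho$ and a full-rank state $\tau$ that obeys data processing and is additive (Definition 3.1). It is extended to all $\tau>0$ by $\mathbb D(\rho\|t\tau)=\mathbb D(\rho\|\tau)-\log t$.

Our first theorem says that a small change of the first argument can be compensated by a small change of the second.

**Theorem 2.1 (Compensation).** *For every relative entropy $\mathbb D$ there is a non-decreasing function $f_{\mathbb D}:(0,1]\to(0,1]$, with $f_{\mathbb D}(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds in every finite dimension. Let $\rho,\sigma,\tau$ be states, with $\rho$ and $\tau$ of full rank and $\frac12\|\rho-\sigma\|_1\le\varepsilon$. Then there is $\xi\ge0$ with*
$$\operatorname{tr}\xi\le f_{\mathbb D}(\varepsilon)\qquad\text{and}\qquad \mathbb D(\rho\|\tau+\xi)\le\mathbb D(\sigma\|\tau).$$

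A *test pair* $(\psi,\omega)$ consists of a pure qubit state $\psi$ and a full-rank qubit state $\omega$ that do not commute. An example is $\psi=|+\rangle\langle+|$ and $\omega=\operatorname{diag}(2/3,1/3)$.

**Theorem 2.2 (Qubit criterion).** *For a relative entropy $\mathbb D$, the following are equivalent.*

*(a) For some test pair, $\mathbb D((1-s)\psi+s\omega\|\omega)\to\mathbb D(\psi\|\omega)$ as $s\to0$.*

*(b) The optimized conditional entropy of $\mathbb D$ is continuous on two-qubit states.*

*(c) The map $\rho\mapsto\mathbb D(\rho\|\tau)$ is continuous for every $\tau>0$ in every finite dimension.*

*(d) Theorem 2.1 holds without the rank assumption on $\rho$.*

Condition (a) is evident from the formulas for the Umegaki and Belavkin–Staszewski entropies. The same is true of the sandwiched, Petz, geometric and $\alpha$-$z$ Rényi divergences of positive order in their data processing ranges [13, 15, 16].

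**Corollary 2.3.** *Let $\frac12\|\rho-\sigma\|_1\le\varepsilon$. Assume that $\rho$ and $\sigma$ have full rank, or that $\mathbb D$ satisfies (a). Put $f=f_{\mathbb D}(\varepsilon)$ and $m=\min\{d_A,d_B\}$. Then the optimized quantities of Section 3.2 differ between $\rho$ and $\sigma$ by at most the following amounts.*

| Quantity | Continuity bound |
|---|---|
| Distance to a convex set $\mathcal C$ such that every state lies below $\kappa\tau$ for some $\tau\in\mathcal C$ | $\log(1+\kappa f)$ |
| Conditional entropy | $\log(1+d_A^2f)$ |
| Conditional mutual information | $2\log(1+d_A^2f)$ |
| Mutual information | $2\log(1+m\sqrt f)$ |
| Distance to separable states | $\log(1+mf)$ |

No rate of decay of $f_{\mathbb D}$ is valid for all relative entropies (Example 5.4). Our general result therefore does not improve the constants of [6] for the sandwiched family. For the divergences excluded from that approach, we obtain the following rates.

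**Theorem 2.4 (Explicit rates).** *In Theorem 2.1, with no rank assumption on $\rho$, one can take*

- *$f_{\mathbb D}(\varepsilon)\le C\varepsilon^{1/4}$ for the Belavkin–Staszewski entropy, and for the geometric and Petz divergences of order $\alpha\in(1,2]$;*
- *$f_{\mathbb D}(\varepsilon)\le C\varepsilon^{\alpha/(2+\alpha)}$ for the geometric divergences of order $\alpha\in(0,1)$.*

*The constant $C$ depends only on the order.*

For the optimized Belavkin–Staszewski conditional entropy, we know of no earlier bound that is independent of both $d_B$ and the spectra of the states.

The proofs combine three tools.

- **Moving into the interior.** A channel turns $\sigma$ exactly into a slightly noisy version of $\rho$ while barely moving $\tau$. It uses a contraction of Datta and Renner [17].
- **Transferring noise to qubits.** The remaining noise is moved exactly onto copies of a test pair. The copies serve as a reference frame for the evolution generated by $\log\tau$, in the spirit of [18]. For a class of pairs that we call tame, the number of copies is independent of the dimension.
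- **Reduction to tame pairs.** Every pair can be converted to a nearby tame pair, with an error that is negligible at the scale of the tameness parameter. The choice of scale follows the pattern of the strong regularity lemma for graphs [19].

## 3 Preliminaries

### 3.1 Notation and basic concepts

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. For Hermitian $X$, the positive part is $X_+$, and $\{X>s\}$ is the indicated spectral projection. We put $q_t=\operatorname{diag}(t,1-t)$. For a pair of states $(\rho,\tau)$ we abbreviate
$$\rho_\eta=(1-\eta)\rho+\eta\tau .$$
In particular, $\psi_s=(1-s)\psi+s\omega$ for a test pair.

We use three standard inequalities for $X,Y\ge0$ and a projection $G$:
$$X_{AB}\le d_A\,\mathbb 1_A\otimes X_B,\tag{1}$$
$$\|X-GXG\|_1\le2\sqrt{\operatorname{tr}X\;\operatorname{tr}[X(\mathbb 1-G)]},\tag{2}$$
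$$\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1.\tag{3}$$
The first follows from the pinching inequality, the second is the gentle measurement lemma, and the third is the Powers–Størmer inequality [20].

### 3.2 Divergences and entropic quantities

**Definition 3.1 (Relative entropy).** A relative entropy assigns a real number $\mathbb D(\rho\|\tau)$ to every pair of states with $\tau>0$, subject to the following conditions.

1. *Data processing:* $\mathbb D(\Lambda(\rho)\|\Lambda(\tau))\le\mathbb D(\rho\|\tau)$ for every channel $\Lambda$ with $\Lambda(\tau)>0$.
2. *Additivity:* $\mathbb D(\rho\otimes\rho'\|\tau\otimes\tau')=\mathbb D(\rho\|\tau)+\mathbb D(\rho'\|\tau')$.
3. *Normalization:* $\mathbb D(|0\rangle\langle0|\,\|\,q_{1/2})=\log2$.

For a set of states $\mathcal C$, put $\mathbb D_{\mathcal C}(\rho)=\inf_{\tau\in\mathcal C}\mathbb D(\rho\|\tau)$. Following [6], define
$$\mathbb H(A|B)=-\inf_{\tau_B}\mathbb D(\rho_{AB}\|\mathbb 1_A\otimes\tau_B),\qquad \mathbb I(A:B)=\inf_{\tau_A,\tau_B}\mathbb D(\rho_{AB}\|\tau_A\otimes\tau_B),$$
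and $\mathbb I(A:C|B)=\mathbb H(A|B)-\mathbb H(A|BC)$. All infima run over full-rank states. For the usual divergences, this restriction does not change their values.

The next two lemmas are close to results of [10]. We include their proofs.

**Lemma 3.2.** *If $\mathbb D$ satisfies conditions 1 and 2, then $\mathbb D\ge0$ on states, and $\mathbb D(|0\rangle\langle0|\,\|\,q_t)=c\log(1/t)$ for some $c\ge0$. Either $\mathbb D=0$, or $c>0$ and $\mathbb D/c$ is a relative entropy.*

*Proof.* Additivity forces $\mathbb D=0$ in dimension one, so $\mathbb D\ge0$ by data processing. The function $\ell(t)=\mathbb D(|0\rangle\langle0|\,\|\,q_t)$ is non-increasing, again by data processing. The product of the pairs with parameters $s$ and $t$ is interconvertible with the pair with parameter $st$. Hence $\ell(st)=\ell(s)+\ell(t)$, and $\ell(t)=c\log(1/t)$.

If $t\rho\le\tau$ with $0<t<1$, a channel prepares $(\rho,\tau)$ from $(|0\rangle\langle0|,q_t)$. Thus $c=0$ implies $\mathbb D=0$. ∎

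From now on, $\mathbb D$ is a relative entropy.

**Lemma 3.3 (Conversion).** *Let $\rho,\sigma$ be states and let $\tau,\tau'>0$. If a completely positive, trace non-increasing map $\Lambda$ satisfies $\Lambda(\sigma)=\rho$ and $\Lambda(\tau)\le\tau'$, then $\mathbb D(\rho\|\tau')\le\mathbb D(\sigma\|\tau)$.*

*Proof.* Rescale $\tau$ and $\tau'$ by a common factor so that their traces $t,t'$ are less than one. The pairs $(\sigma\otimes|0\rangle\langle0|,\,t^{-1}\tau\otimes q_t)$ and $(\sigma\oplus0,\,\tau\oplus(1-t))$ are interconvertible. By Lemma 3.2, both have relative entropy $\mathbb D(\sigma\|\tau)$. The same applies to $(\rho,\tau')$.

Let $\nu$ be the state proportional to $(\tau'-\Lambda(\tau))\oplus(1-t')$. The channel
$$X\oplus x\longmapsto(\Lambda(X)\oplus0)+(\operatorname{tr}X-\operatorname{tr}\Lambda(X)+x)\,\nu$$
maps $(\sigma\oplus0,\,\tau\oplus(1-t))$ to $(\rho\oplus0,\,\tau'\oplus(1-t'))$. ∎

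In particular, $\mathbb D(\rho\|\tau)$ is non-increasing in $\tau$, and it is at most $\log K$ when $\rho\le K\tau$. Suppose next that $\Delta=\rho-(1-\delta)\sigma\ge0$ with $\delta\in[0,1]$. The channel $X\mapsto(1-\delta)X+(\operatorname{tr}X)\Delta$ gives
$$\mathbb D(\rho\|\tau+(\operatorname{tr}\tau)\Delta)\le\mathbb D(\sigma\|\tau).\tag{4}$$
For a state $\tau$ it follows that
$$\rho\ge(1-\delta)\sigma\quad\Longrightarrow\quad\mathbb D(\rho\|\tau)\le\mathbb D(\sigma\|\tau)+\delta\|\tau^{-1}\|.\tag{5}$$

By data processing, $\mathbb D(\rho_\eta\|\tau)$ is non-increasing in $\eta$. For pairs of states we can therefore define
$$\underline{\mathbb D}(\rho\|\tau)=\lim_{\eta\downarrow0}\mathbb D(\rho_\eta\|\tau)\le\mathbb D(\rho\|\tau).$$
We call $\mathbb D$ *regular* if $\underline{\mathbb D}=\mathbb D$.

**Lemma 3.4.** *The function $\underline{\mathbb D}$ agrees with $\mathbb D$ when $\rho$ has full rank. It is either zero, or $c$ times a regular relative entropy for some $c\in(0,1]$.*

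*Proof.* If $\rho>0$, then $\rho\ge(1-O(\eta))\rho_\eta$, and (5) gives the first claim. Data processing passes to the limit.

For additivity, put $\varrho=\rho\otimes\rho'$, with reference state $\tau\otimes\tau'$. We have $\rho_s\otimes\rho'_s\ge(1-s)^2\varrho_{s^2}$. For fixed $\eta>0$ and all sufficiently small $s$, we also have $\varrho_\eta\ge(1-\eta)\rho_s\otimes\rho'_s$. Apply (5) to these two inequalities, let $s\to0$, and then let $\eta\to0$. This gives additivity of $\underline{\mathbb D}$.

Now apply Lemma 3.2. Regularity holds because $\rho_\eta$ has full rank for $\eta>0$. ∎

## 4 Technical tools and main theorems

### 4.1 Moving into the interior

**Lemma 4.1.** *Let $\rho,\sigma,\tau$ be states with $\tau>0$ and $\frac12\|\rho-\sigma\|_1\le\varepsilon$, and let $\eta\in(0,1)$. There is $\xi\ge0$ with $\operatorname{tr}\xi\le2\sqrt{\varepsilon/\eta}$ and*
$$\mathbb D(\rho_\eta\|\tau+\xi)\le\mathbb D(\sigma\|\tau).$$

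*Proof.* By data processing, we may replace $\sigma$ on the right by $\sigma_\eta$. Put
$$\Delta=(\sigma_\eta-\rho_\eta)_+,\qquad G=\rho_\eta^{1/2}(\rho_\eta+\Delta)^{-1/2}.$$
Then $\operatorname{tr}\Delta\le\varepsilon$, $G^*G\le\mathbb 1$ and $G\sigma_\eta G^*\le\rho_\eta$. Since $\eta\tau\le\rho_\eta+\Delta$, inequality (3) gives
$$\eta\,\|(\mathbb 1-G)\tau^{1/2}\|_2^2\le\|(\rho_\eta+\Delta)^{1/2}-\rho_\eta^{1/2}\|_2^2\le\varepsilon .$$
Hence $\|G\tau G^*-\tau\|_1\le2\sqrt{\varepsilon/\eta}$.

Choose a state $\mu$ of which $\rho_\eta-G\sigma_\eta G^*$ is a multiple. The channel
$$\Lambda(X)=GX G^*+\operatorname{tr}[(\mathbb 1-G^*G)X]\,\mu$$
maps $\sigma_\eta$ to $\rho_\eta$ and satisfies $\|\Lambda(\tau)-\tau\|_1\le4\sqrt{\varepsilon/\eta}$. Take $\xi=(\Lambda(\tau)-\tau)_+$ and use Lemma 3.3. ∎

### 4.2 Transferring noise to qubits

It remains to pass from $\rho_\eta$ to $\rho$. Projecting onto the support of $\rho$ would in general disturb $\tau$ substantially. The next lemma forces the state into that support exactly, at a small cost in the reference state.

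Fix a test pair. In a suitable basis,
$$|\psi\rangle=\sqrt{1-x_0}\,|0\rangle+\sqrt{x_0}\,|1\rangle,\qquad \omega\propto\operatorname{diag}(1,e^{-\lambda}),$$
with $0<x_0<1$ and $\lambda>0$. Write $\Psi=\psi^{\otimes N}$ and $\Omega=\omega^{\otimes N}$. Let $J$ be the isometry $v\mapsto v\otimes|\psi\rangle^{\otimes N}$.

**Lemma 4.2 (Exact projection).** *For every $L\ge1$ and $\delta>0$ there is $N$, depending only on $L$, $\delta$ and the test pair, with the following property. Let $\tau>0$ on $\mathcal H$ satisfy $\|\tau\|\|\tau^{-1}\|\le L$. Let $P$ be any projection on $\mathcal H$, and put $P^\perp=\mathbb 1-P$. Then there are operators $G$ and $R\ge0$ on $\mathcal H\otimes(\mathbb C^2)^{\otimes N}$ such that*
$$G^*G+R\le\mathbb 1,\qquad J^*(G^*G+R)J=\mathbb 1,\tag{6}$$
$$GJP=JP,\qquad (P^\perp\otimes\mathbb 1)\,GJ=0,\tag{7}$$
$$G(\tau\otimes\Omega)G^*\le e^\lambda(1+\delta)\,\tau\otimes\Omega,\qquad \operatorname{tr}[R(\tau\otimes\Omega)]\le\delta\operatorname{tr}\tau.\tag{8}$$

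*Proof.* We take $N$ large. All implied constants depend only on $L$ and the test pair.

By homogeneity, assume $L^{-1}\le\tau\le1$. Let
$$h=\lfloor-\lambda^{-1}\log\tau\rfloor=\sum_{m=0}^M mE_m,\qquad M=\lfloor\lambda^{-1}\log L\rfloor,$$
be a spectral decomposition, and put $\hat\tau=e^{-\lambda h}$. Then $\tau\le\hat\tau\le e^\lambda\tau$ and $L^{-1}\le\hat\tau\le1$.

We work on the symmetric subspace of the qubits, which reduces $\Omega$, and extend $G$ and $R$ by zero at the end. In the Dicke basis $|0\rangle,\dots,|N\rangle$,
$$|\psi\rangle^{\otimes N}=\sum_ja_j|j\rangle,\qquad a_j^2=\binom Njx_0^j(1-x_0)^{N-j},\qquad \Omega|j\rangle=w_j|j\rangle,\quad w_j=w_0e^{-\lambda j}.$$
Set $a_j=0$ for all other integers $j$. Put $T=\hat\tau\otimes\Omega$ and $\|X\|_T=\|T^{-1/2}XT^{1/2}\|$, so that $XTX^*\le\|X\|_T^2\,T$.

*Step 1: an approximate solution.* Let $\Pi$ project onto the smallest $T$-invariant subspace containing $JP\mathcal H$. Then $\Pi$ commutes with $T$, and $\Pi JP=JP$. Define operators $X_j$ on $\mathcal H$ by
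$$\Pi J=\sum_{j=0}^N a_jX_j\otimes|j\rangle .$$
They satisfy $X_jP=P$.

The eigenspaces of $T$ are labelled by $n=m+j$. The component of $J$ in the $n$-th eigenspace is
$$J_n=\sum_ma_{n-m}E_m\otimes|n-m\rangle,\qquad\text{with}\qquad B_n:=J_n^*J_n=\sum_ma_{n-m}^2E_m .$$
On this eigenspace, $\Pi$ projects onto $J_nP\mathcal H$. Only $n=j,\dots,j+M$ contribute to $X_j$. Since $a_{j\pm1}^2/a_j^2=O(N)$, we obtain
$$\|X_j\|\le (M+1)\max_{|k|\le M}\frac{a_{j+k}}{a_j}=O(N^{M/2})\qquad(0\le j\le N).\tag{9}$$

The numbers $a_j^2/w_j$ are proportional to a binomial distribution with parameter
$$x_1=\frac{x_0e^\lambda}{1-x_0+x_0e^\lambda}>x_0 .$$
Fix $0<c_0<x_0$ and $x_1<c_1<1$, and call $j$ *central* if $c_0N\le j\le c_1N$. For central $j$ and $j\le n\le j+M$, the operator $B_n$ is invertible, and
$$\Pi J_n=J_ng_n,\qquad g_n=P(PB_nP)^{-1}PB_n,$$
where the inverse is taken on $P\mathcal H$. Consequently $X_j=\sum_mE_mg_{j+m}$.

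For central $j$, the ratio $y=a_{j+1}^2/a_j^2$ stays in a compact subset of $(0,\infty)$. Moreover, $a_{j+k}^2/a_j^2=y^k(1+O(1/N))$ for $|k|\le M$. Thus, in operator norm,
$$a_j^{-2}y^{-m}B_{j+m}=y^{-h}+O(1/N)\qquad(0\le m\le M).$$
The formula for $g_n$ is invariant under rescaling of $B_n$. By the resolvent identity, it is also Lipschitz in $B_n$, independently of the dimension, when the spectrum of $B_n$ lies in a fixed compact subset of $(0,\infty)$. Hence $\|g_{j+m}-g_j\|=O(1/N)$. Since $P^\perp g_j=0$,
$$\|P^\perp X_j\|=O(1/N)\qquad\text{for central }j.\tag{10}$$

*Step 2: a small operator that reproduces the error.* Put $Y_j=P^\perp X_j=P^\perp X_jP^\perp$, and let $j_0=\lfloor x_0N\rfloor$ and $j_1=\lfloor x_1N\rfloor$. Define
$$Z=\sum_{j\text{ central}}Y_j\otimes|j\rangle\langle j|+\sum_{j<c_0N}\frac{a_j}{a_{j_0}}Y_j\otimes|j\rangle\langle j_0|+\sum_{j>c_1N}\frac{a_j}{a_{j_1}}Y_j\otimes|j\rangle\langle j_1| .$$
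Writing $P^\perp$ also for $P^\perp\otimes\mathbb 1$, we have
$$ZJ=P^\perp\Pi J,\qquad Z=P^\perp ZP^\perp .$$

Binomial tail bounds show that, uniformly over the indicated ranges,
$$\frac{a_j}{a_{j_0}}\sqrt{\frac{w_{j_0}}{w_j}}\le\frac{a_j}{a_{j_0}}\quad(j<c_0N),\qquad\quad \frac{a_j}{a_{j_1}}\le\frac{a_j}{a_{j_1}}\sqrt{\frac{w_{j_1}}{w_j}}\quad(j>c_1N)$$
are exponentially small in $N$. Conjugation by $\hat\tau^{1/2}$ changes norms by a factor of at most $\sqrt L$. Together with (9) and (10), this gives
$$\|Z\|=O(1/N),\qquad\|Z\|_T=O(1/N).$$

*Step 3: an exact contraction.* Let $\theta=N^{-1/2}$ and $S=\mathbb 1-\theta P^\perp$, and define
$$G=S\Pi S-(1-\theta)^2Z .$$
Then $GJP=JP$. Since $P^\perp\Pi J=P^\perp\Pi JP^\perp$, we have $P^\perp S\Pi SJ=(1-\theta)^2P^\perp\Pi J$. This proves (7). Also,
$$\|G\|_T\le(1+\theta\sqrt L)^2+O(1/N),$$
which gives the first inequality in (8) for large $N$.

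For large $N$ we have $\|Z\|\le\theta/2$. For vectors $u,v$, the Cauchy–Schwarz inequality yields
$$\begin{aligned}|\langle u,Gv\rangle|&\le\|Su\|\|Sv\|+\tfrac\theta2\|P^\perp u\|\|P^\perp v\|\\&\le\big(\|Su\|^2+\theta\|P^\perp u\|^2\big)^{1/2}\big(\|Sv\|^2+\tfrac\theta4\|P^\perp v\|^2\big)^{1/2}.\end{aligned}$$
Because $S^2\le\mathbb 1-\theta P^\perp$, it follows that
$$F:=\mathbb 1-G^*G\ge\tfrac\theta2P^\perp .$$

*Step 4: the missing probability.* The contraction $G$ is isometric on $JP\mathcal H$, so $FJP=0$. Thus $J^*FJ$ is supported on $P^\perp\mathcal H$, where it is at least $\theta/2$. With the inverse taken on that subspace, set
$$R=FJ(J^*FJ)^{-1}J^*F .$$
This operator has the form $F^{1/2}QF^{1/2}$ for a projection $Q$, and $J^*RJ=J^*FJ$. This proves (6).

Finally, $\|T^{1/2}G^*T^{-1/2}\|=\|G\|_T$, and therefore
$$\operatorname{tr}[RT]\le\frac2\theta\|T^{1/2}FJ\|_2^2\le\frac2\theta\Big(\|T^{1/2}J\|_2+\|G\|_T\|T^{1/2}GJ\|_2\Big)^2 .$$
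We have $GJ=\sum_ja_jPX_j(\mathbb 1-\theta P^\perp)\otimes|j\rangle$. By (9), the right-hand side is at most
$$O(N^{M+1/2})\,\operatorname{tr}\hat\tau\,\sum_ja_j^2w_j=O(N^{M+1/2})\,\langle\psi|\omega|\psi\rangle^N\operatorname{tr}\hat\tau .$$
Since $\langle\psi|\omega|\psi\rangle<1$, the second inequality in (8) holds for large $N$. ∎

**Definition 4.3 (Tame pairs).** A pair of states $(\rho,\tau)$ is *$L$-tame* if $\rho=\bigoplus_b\rho_b$ and $\tau=\bigoplus_b\tau_b$ for a common orthogonal decomposition, and there are numbers $t_b>0$ such that
$$t_b/L\le\tau_b\le t_b,\qquad \rho_b\ge(t_b/L)\,P_b .$$
Here $P_b$ is the support projection of $\rho_b$, which may be zero. The number and the dimensions of the blocks are unrestricted.

**Proposition 4.4 (Transfer of noise).** *Fix a test pair, $L\ge1$ and $\delta>0$, and let $N$ be as in Lemma 4.2. For every sufficiently small $s>0$ there is $\eta\in(0,1)$ such that every $L$-tame pair admits a completely positive, trace non-increasing map $\Lambda$ with*
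$$\Lambda(\rho_\eta\otimes\psi^{\otimes N})=\rho\otimes\psi_s^{\otimes N},\qquad \Lambda(\tau\otimes\Omega)\le\big(e^\lambda(1+\delta)\tau+2\delta\rho\big)\otimes\Omega .$$

*Proof.* Apply Lemma 4.2 to each $(\tau_b,P_b)$, and let $G$ and $R$ be the direct sums of the resulting operators. Define
$$\Lambda_0(X)=GXG^*+\operatorname{tr}[RX]\,\rho\otimes\Omega .$$
By (6), this map is trace non-increasing and preserves the trace of every $X\otimes\Psi$. By (7), it fixes $\rho\otimes\Psi$.

The operator $G(\tau_b\otimes\Psi)G^*$ has norm at most $t_b$ and is supported under $P_b\otimes\mathbb 1$. It is therefore at most $L\rho_b\otimes\mathbb 1$. With $A=(L+1)\|\Omega^{-1}\|$, we obtain
$$(1-\eta)\rho\otimes\Psi\le\Lambda_0(\rho_\eta\otimes\Psi)\le\rho\otimes(\Psi+\eta A\,\Omega).$$

Choose $\eta=s^N/A$ and put $u=(1-s)^N$. Since $\psi_s^{\otimes N}\ge u\Psi+s^N\Omega$, the operator
$$\Delta=\rho\otimes\psi_s^{\otimes N}-u\Lambda_0(\rho_\eta\otimes\Psi)$$
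is positive, with trace $1-u$. For small $s$, uniformly over tame pairs,
$$\Delta\le\rho\otimes\big(\psi_s^{\otimes N}-u(1-\eta)\Psi\big)\le(Ns+\eta)\|\Omega^{-1}\|\,\rho\otimes\Omega\le\delta\,\rho\otimes\Omega .$$
By (8), the map $\Lambda(X)=u\Lambda_0(X)+(\operatorname{tr}X)\Delta$ has both required properties. ∎

We use this proposition twice. First, it propagates continuity from one test pair to all pairs.

**Theorem 4.5.** *If $\underline{\mathbb D}(\psi\|\omega)=\mathbb D(\psi\|\omega)$ for one test pair, then $\mathbb D$ is regular.*

*Proof.* Any given pair $(\rho,\tau)$ is $L$-tame for some $L$, with a single block. Choose $\delta\le1$ with $\delta\rho\le\tau$. Proposition 4.4, Lemma 3.3 and additivity give
$$\mathbb D(\rho\|\tau)-\mathbb D(\rho_\eta\|\tau)\le\log(2e^\lambda+2)+N\big(\mathbb D(\psi\|\omega)-\mathbb D(\psi_s\|\omega)\big).$$
Use $\mathbb D(\rho_\eta\|\tau)\le\underline{\mathbb D}(\rho\|\tau)$ and let $s\to0$. We find
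$$0\le\mathbb D-\underline{\mathbb D}\le\log(2e^\lambda+2)$$
on all pairs in all dimensions. The difference is additive by Lemma 3.4. Applying the bound to tensor powers shows that it vanishes. ∎

Second, it gives compensation for tame pairs.

**Proposition 4.6.** *Let $\mathbb D$ be regular. For $\delta>0$ and $L\ge1$ there is $\epsilon(\delta,L)\in(0,1]$ with the following property. If $(\rho,\tau)$ is $L$-tame and a state $\sigma$ satisfies $\|\sigma-\rho\|_1\le\epsilon(\delta,L)$, then $\mathbb D(\rho\|\tau+\xi)\le\mathbb D(\sigma\|\tau)$ for some $\xi\ge0$ with $\operatorname{tr}\xi\le\delta$.*

*Proof.* Choose $\gamma>0$ with $e^{2\gamma}(1+4\gamma)\le1+\delta$. Apply Proposition 4.4 with accuracy $\gamma$ and a test pair with $\lambda=\gamma$. By regularity, we can fix $s$ so small that
$$N\big(\mathbb D(\psi\|\omega)-\mathbb D(\psi_s\|\omega)\big)\le\gamma .$$
This fixes $\eta$.

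If $\|\sigma-\rho\|_1\le\epsilon$, Lemma 4.1 provides $\xi_0\ge0$ with $\operatorname{tr}\xi_0\le2\sqrt{\epsilon/\eta}$ and $\mathbb D(\rho_\eta\|\tau+\xi_0)\le\mathbb D(\sigma\|\tau)$. Applying (1) to the $N$ qubits gives
$$\Lambda(\xi_0\otimes\Omega)\le\xi_1\otimes\Omega,\qquad\xi_1\ge0,\qquad\operatorname{tr}\xi_1\le2^N\|\Omega^{-1}\|\operatorname{tr}\xi_0 .$$
Choose $\epsilon=\epsilon(\delta,L)$ so that the last bound is at most $\gamma$. Lemma 3.3 and additivity now imply
$$\mathbb D\big(\rho\,\big\|\,e^\gamma(1+\gamma)\tau+2\gamma\rho+\xi_1\big)\le\mathbb D(\sigma\|\tau)+\gamma .$$
Multiplying the second argument on the left by $e^\gamma$ removes the final $\gamma$. The resulting operator is at least $\tau$ and has trace at most $1+\delta$. ∎

### 4.3 Reduction to tame pairs

Approximating a pair by a tame one is not enough, because $\epsilon(\delta,L)$ decreases as $L$ grows. The next lemma beats any prescribed dependence on $L$.

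**Lemma 4.7 (Reduction).** *Let $\delta\in(0,1)$ and let $\varphi:[1,\infty)\to(0,1]$ be any function. There is a finite set $\mathcal L$, depending only on $\delta$ and $\varphi$, with the following property. For every pair of states $(\rho,\tau)$ with $\tau>0$, there are $L\in\mathcal L$, an $L$-tame pair $(\rho',\tau')$ on the same space, and a channel $\Lambda$ such that*
$$(1-\delta)\rho'\le\rho,\qquad\|\tau'-\tau\|_1\le\delta,\qquad\Lambda(\tau)\le(1+\delta)\tau',\qquad\|\Lambda(\rho)-\rho'\|_1\le\varphi(L).$$

*Proof.* Let $\gamma\in(0,1/10]$ be small in terms of $\delta$. Implied constants in this proof are absolute.

*Step 1: aligning the spectra.* Round each nonzero eigenvalue of $\rho$ down to an integer power of $1-\gamma$. This gives $\hat\rho=\sum_{r>0}rE_r$ with $(1-\gamma)\rho\le\hat\rho\le\rho$. Each $E_r$ commutes with $\rho$. Define
$$\tau_1=\int_0^\infty\{\tau>s\}\vee\{\gamma\hat\rho>s\}\,ds,$$
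where $\vee$ denotes the projection onto the sum of the ranges. This is the supremum of $\tau$ and $\gamma\hat\rho$ in the spectral order [21]. The integrand is a decreasing, right-continuous family of projections, so it equals $\{\tau_1>s\}$. Consequently,
$$\tau_1\ge\tau,\qquad\operatorname{tr}\tau_1\le1+\gamma,\qquad E_r\le\{\tau_1\ge\gamma r\}.\tag{11}$$

*Step 2: nested subspaces.* Put $k=\lceil2/\gamma\rceil$. Let $W_1,\dots,W_{k+1}$ be integers, each dividing the next, with $\sqrt{W_1}\ge\log(1/\gamma)$. They will be fixed below. Choose $u$ uniformly in $[0,W_{k+1})$. For each $i$, cut the real line into half-open intervals at the points of $u+W_i\mathbb Z$.

Let $\mathcal H_{i,r}$ be the spectral subspace of $\log\tau_1$ for the interval of the $i$-th partition that contains $\log r$. Let $P_i$ project onto
$$\bigoplus_r\,(E_r\mathcal H\cap\mathcal H_{i,r}).$$
The partitions are nested, so $P_1\le\dots\le P_{k+1}$.

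Put $B=\sqrt{W_i}$. For fixed $r$, the interval $[\log r-B,\log r+B]$ is uncut with probability at least $1-2B/W_i$. In that case, (11) shows that $E_r\mathcal H\cap\mathcal H_{i,r}$ has codimension at most $\operatorname{rank}\{\tau_1>re^B\}$ in $E_r\mathcal H$. Summing a geometric series for each eigenvalue of $\tau_1$ gives
$$\sum_r r\,\operatorname{rank}\{\tau_1>re^B\}\le\gamma^{-1}e^{-B}\operatorname{tr}\tau_1 .$$
Since $\rho\le2\hat\rho$,
$$\mathbb E\operatorname{tr}[\rho(\mathbb 1-P_i)]\le4W_i^{-1/2}+4\gamma^{-1}e^{-\sqrt{W_i}}=:\frac{\beta_i}{k+1}.$$
Divide by $\beta_i$ and sum over $i$. It follows that some $u$ satisfies $\operatorname{tr}[\rho(\mathbb 1-P_i)]\le\beta_i$ for all $i$. Fix such a $u$.

Set $L_i=4e^{W_i}/\gamma$. Choose the $W_i$ successively so that
$$\beta_1\le\gamma,\qquad3\sqrt{\beta_{i+1}}\le\varphi(L_i).$$
These choices, and hence $\mathcal L=\{L_1,\dots,L_k\}$, depend only on $\gamma$ and $\varphi$.

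*Step 3: removing one scale.* Since $\operatorname{tr}\tau_1\le2$, there is $i\le k$ with
$$\operatorname{tr}[\tau_1(P_{i+1}-P_i)]\le\gamma .$$
Write $P=P_i$, $W=W_i$ and $L=L_i$, and put $\rho'=P\rho P/\operatorname{tr}[P\rho]$. The projection $P$ commutes with $\hat\rho$, and $\operatorname{tr}[P\rho]\ge1-\gamma$. Hence $(1-\gamma)^2\rho'\le\rho$.

Let $\mathcal H_b$ be the spectral subspaces of $\log\tau_1$ for the intervals of the $i$-th partition, and let $\log t_b$ be their upper endpoints. The operators $P$ and $\rho'$ are block diagonal, and on $\mathcal H_b$ we have
$$e^{-W}t_b\le\tau_1\le t_b,\qquad e^{-W}t_bP\le\rho'\le2t_bP.\tag{12}$$

With $G=\mathbb 1-P_{i+1}+P$, define the channel
$$\Lambda_1(X)=GXG+\operatorname{tr}[(\mathbb 1-G)X]\,\rho' .$$
It maps $P_{i+1}\rho P_{i+1}$ to $\operatorname{tr}[P_{i+1}\rho]\,\rho'$. By (2),
$$\|\Lambda_1(\rho)-\rho'\|_1\le2\sqrt{\beta_{i+1}}+\beta_{i+1}\le\varphi(L),\qquad\|\Lambda_1(\tau_1)-\tau_1\|_1=O(\sqrt\gamma).$$

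*Step 4: restoring the block structure.* Let $\mathcal P$ be the pinching onto the blocks $\mathcal H_b$, and put
$$\tau_2=\mathcal P(\Lambda_1(\tau_1))+\gamma\tau_1 .$$
Then $\|\tau_2-\tau_1\|_1=O(\sqrt\gamma)$. Since $PG=P$, (12) gives $P\tau_2P\le(1+3\gamma)t_b\le2t_b$ on $\mathcal H_b$.

On $\mathcal H_b$ let $Q_b=\{(\mathbb 1-P)\tau_2(\mathbb 1-P)>2t_b\}$, and put $Q=\bigoplus_bQ_b$. Then $QP=0$ and $\operatorname{tr}[\tau_2Q]\ge2\operatorname{tr}[\tau_1Q]$. Therefore
$$\operatorname{tr}[\tau_2Q]\le2\|\tau_2-\tau_1\|_1=O(\sqrt\gamma).$$
Let $\mathcal Q$ be the pinching by $Q$ and $\mathbb 1-Q$, and set
$$\tau_3=\mathcal Q(\tau_2),\qquad\tau'=\tau_3/\operatorname{tr}\tau_3,\qquad\Lambda=\mathcal Q\circ\mathcal P\circ\Lambda_1 .$$
We have $1\le\operatorname{tr}\tau_3\le(1+\gamma)^2$ and $\Lambda(\tau)\le\tau_3$. By (2), $\|\tau'-\tau\|_1=O(\gamma^{1/4})$. Both pinchings fix $\rho'$. The four asserted inequalities follow for sufficiently small $\gamma$.

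It remains to check tameness. On $\mathcal H_b\ominus Q_b\mathcal H_b$, the two diagonal corners of $\tau_3$ with respect to $P$ are at most $2t_b$. Hence
$$\gamma e^{-W}t_b\le\tau_3\le4t_b$$
on this space. By (12), it is a block as in Definition 4.3, with constant $4t_b/\operatorname{tr}\tau_3$. On $Q\mathcal H$ the state $\rho'$ vanishes, and we use eigenlines of $\tau'$ as blocks. ∎

### 4.4 Compensation and the distance to a convex set

**Theorem 4.8.** *If $\mathbb D$ is regular, then Theorem 2.1 holds without the rank assumption on $\rho$.*

*Proof.* Fix $\delta\in(0,1)$. Apply Lemma 4.7 with $\varphi(L)=\epsilon(\delta,L)/2$, and suppose that
$$\|\rho-\sigma\|_1\le\min_{L\in\mathcal L}\varphi(L).$$
This threshold is positive and depends only on $\delta$ and $\mathbb D$. We have $\|\Lambda(\sigma)-\rho'\|_1\le\epsilon(\delta,L)$. Proposition 4.6 therefore gives $\xi'\ge0$ with $\operatorname{tr}\xi'\le\delta$ such that $\tau''=(1+\delta)(\tau'+\xi')$ satisfies
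$$\mathbb D(\rho'\|\tau'')\le\mathbb D(\Lambda(\sigma)\|(1+\delta)\tau')\le\mathbb D(\sigma\|\tau).$$

Put $\tau'''=\tau''+(\operatorname{tr}\tau'')(\rho-(1-\delta)\rho')$. By (4), $\mathbb D(\rho\|\tau''')\le\mathbb D(\sigma\|\tau)$. Moreover, $\|\tau'''-\tau\|_1\le8\delta$. Thus $\xi=(\tau'''-\tau)_+$ compensates, with $\operatorname{tr}\xi\le8\delta$.

At any distance, $\xi=\rho$ compensates, since $\mathbb D(\rho\|\tau+\rho)\le0$. As $\delta$ was arbitrary, the required function $f_{\mathbb D}$ exists. ∎

*Proof of Theorem 2.1.* If $\underline{\mathbb D}=0$, then $\mathbb D(\rho\|\tau)=0$ for full-rank $\rho$, and $\xi=0$ works. Otherwise, apply Theorem 4.8 to the regular relative entropy $\underline{\mathbb D}/c$ of Lemma 3.4. For the resulting $\xi$ and $t=1+\operatorname{tr}\xi$, full rank of $\rho$ and $c\le1$ give
$$\mathbb D(\rho\|\tau+\xi)\le\underline{\mathbb D}\big(\rho\,\big\|\,(\tau+\xi)/t\big)-c\log t\le\underline{\mathbb D}(\sigma\|\tau)\le\mathbb D(\sigma\|\tau).\qquad∎$$

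**Theorem 4.9 (Distance to a convex set).** *Let $\mathcal C$ be a convex set of states such that every state lies below $\kappa\tau$ for some $\tau\in\mathcal C$. Let $\frac12\|\rho-\sigma\|_1\le\varepsilon$. If $\rho$ and $\sigma$ have full rank, or if $\mathbb D$ is regular, then*
$$|\mathbb D_{\mathcal C}(\rho)-\mathbb D_{\mathcal C}(\sigma)|\le\log\big(1+\kappa f_{\mathbb D}(\varepsilon)\big).$$

*Proof.* Write $f=f_{\mathbb D}(\varepsilon)$. For a full-rank $\tau\in\mathcal C$, take a compensating $\xi$. There is $\nu\in\mathcal C$ with $\xi\le\kappa f\nu$. The state $\tau'=(\tau+\kappa f\nu)/(1+\kappa f)$ belongs to $\mathcal C$, and
$$\mathbb D(\rho\|\tau')-\log(1+\kappa f)\le\mathbb D(\rho\|\tau+\xi)\le\mathbb D(\sigma\|\tau).$$
Take the infimum over $\tau$, and then exchange $\rho$ and $\sigma$. ∎

## 5 Continuity bounds for entropic quantities

### 5.1 Conditional entropy, mutual information and separable states

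*Proof of Corollary 2.3.* By Theorem 4.5, condition (a) implies regularity. The first row is therefore Theorem 4.9.

For the conditional entropy, take $\mathcal C=\{\pi_A\otimes\tau_B\}$ with $\pi_A=\mathbb 1_A/d_A$. By (1), we may use $\kappa=d_A^2$. Applying this bound twice gives the conditional mutual information.

For the separable states, let $\mathcal P$ dephase the smaller system in a basis. Then $\mathcal P(\rho)$ is separable and $\rho\le m\mathcal P(\rho)$, so we may use $\kappa=m$.

The product states are not convex, but compensation still applies. Assume $m=d_A$. By (1), a compensating $\xi$ satisfies $\xi\le m^2f\,\pi_A\otimes\nu_B$ for some state $\nu_B$. Hence
$$\tau_A\otimes\tau_B+\xi\le(\tau_A+m\sqrt f\,\pi_A)\otimes(\tau_B+m\sqrt f\,\nu_B).$$
The right-hand side is $(1+m\sqrt f)^2$ times a product state. Conclude as in Theorem 4.9. ∎

**Remark 5.1.** For the max-relative entropy, $\xi=(\rho-\sigma)_+$ compensates, so one can take $f(\varepsilon)=\varepsilon$. Theorem 4.9 then reproduces the bound $\log(1+\kappa\varepsilon)$ of [6]. For the max-mutual information we obtain $2\log(1+m\sqrt\varepsilon)$, whereas the corresponding limit in [6] is the constant $\log(4m^2)$.

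**Remark 5.2.** By Lemma 3.3, $\mathbb H(A|B)$ is invariant under isometric embeddings of $B$. States with finite-dimensional support on $B$ are dense in trace norm. For regular $\mathbb D$ and finite $d_A$, the conditional entropy therefore has a unique continuous extension to infinite-dimensional $B$.

### 5.2 The qubit criterion

*Proof of Theorem 2.2.* Theorems 4.5 and 4.8 give (a)⇒(d). Under (d), the proof of Theorem 4.9 applies to all states. It gives (b), and with $\mathcal C=\{\tau\}$ it gives (c). Clearly (c) implies (a). It remains to prove (b)⇒(a).

Let $\mathcal C=\{\frac12\mathbb 1\otimes\tau_B\}$ on two qubits. The function $\mathbb D_{\mathcal C}$ is continuous by (b), and $\underline{\mathbb D}_{\mathcal C}$ is continuous by Lemma 3.4 and Theorem 4.9. They agree on full-rank states, and hence everywhere. At $|00\rangle$ their values are $\log2$ and $c\log2$, where $c$ is the constant of Lemma 3.2 for $\underline{\mathbb D}$. Thus $c=1$, and $\underline{\mathbb D}$ is a relative entropy.

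For $p\in(1/2,2/3)$, put
$$|\chi_p\rangle=\sqrt p\,|0\rangle+\sqrt{1-p}\,|1\rangle,\qquad u(t)=\mathbb D(\chi_p\|q_t),\qquad\underline u(t)=\underline{\mathbb D}(\chi_p\|q_t).$$
Let $V|i\rangle=|ii\rangle$. The operator $V^*(\mathbb 1\otimes\tau_B)V$ is the diagonal part of $\tau_B$, and $Vq_tV^*\le\mathbb 1\otimes q_t$. Lemma 3.3 therefore gives
$$\mathbb D_{\mathcal C}(V\chi_pV^*)=\log2+\inf_{0<t<1}u(t),$$
and likewise for $\underline{\mathbb D}$. Hence $\inf u=\inf\underline u$. The function $u$ is continuous, by monotonicity and scaling in the second argument. Moreover,
$$\inf u\le\inf_t\log\Big(\frac pt+\frac{1-p}{1-t}\Big)=2\log\big(\sqrt p+\sqrt{1-p}\big)<\log2=u(1/2).$$

If the infimum is attained for some $p$, it is attained at some $t\ne1/2$, and $\underline u(t)=u(t)$. Then $(\chi_p,q_t)$ is a test pair satisfying (a).

Otherwise, for every $p$ there are values of $t$ approaching $0$ or $1$ with $u(t)<\log2$. Exchanging the basis vectors if necessary, we obtain $p'\in\{p,1-p\}$ and values $t\to1$ with $\mathbb D(\chi_{p'}\|q_t)<\log2$. Let $\omega=q_{2/3}$, $\psi=|+\rangle\langle+|$, and
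$$G=|+\rangle\langle\chi_{p'}|+\frac13\sqrt{\frac{p'}{1-p'}}\;|-\rangle\big(\sqrt{1-p'}\,\langle0|-\sqrt{p'}\,\langle1|\big).$$
This is a contraction with $G|\chi_{p'}\rangle=|+\rangle$ and $G|0\rangle=2\sqrt{p'}\,\omega|+\rangle$. Since $\omega\psi\omega\le\omega/2$ and $\mathbb 1\le3\omega$,
$$Gq_tG^*\le\big(2p'+3(1-t)\big)\,\omega .$$
Apply Lemma 3.3, let $t\to1$, and then let $p\to1/2$. This gives $\mathbb D(\psi\|\omega)\le\log2$. On the other hand, Lemma 3.3 for the map $X\mapsto\langle+|X|+\rangle$ gives $\underline{\mathbb D}(\psi\|\omega)\ge\log2$. Thus (a) holds. ∎

### 5.3 Two examples

**Example 5.3 (A commuting test is insufficient).** Let $P$ be the support projection of $\rho$. Then $\tau_{[\rho]}=(P\tau^{-1}P)^{-1}$ is the largest positive operator below $\tau$ that is supported under $P$. With $D$ the Umegaki entropy, put
$$\mathbb D(\rho\|\tau)=D(\rho\|\tau_{[\rho]}).$$
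This is a limiting case of the geometric relative entropies of [12].

It is additive and normalized. For a channel $\Lambda$, maximality gives $\Lambda(\tau_{[\rho]})\le\Lambda(\tau)_{[\Lambda(\rho)]}$, so it obeys data processing. It equals $D$ whenever $\rho$ has full rank or commutes with $\tau$. For a test pair, however,
$$\mathbb D(\psi\|\omega)=\log\langle\psi|\omega^{-1}|\psi\rangle>-\langle\psi|\log\omega|\psi\rangle=\underline{\mathbb D}(\psi\|\omega).$$
Thus the rank assumption in Theorem 2.1 cannot be dropped, even for extensions of the Kullback–Leibler divergence.

**Example 5.4 (There is no universal rate).** Let $g$ be any positive function with $g(\varepsilon)\to0$. Choose $\varepsilon_k\to0$ with $g(\varepsilon_k)\le4^{-k}$. Choose $\alpha_k\in(0,1)$ so small that the Petz divergence satisfies $\overline D_{\alpha_k}(q_{1-\varepsilon_k}\|q_{1/2})\le\frac12\log2$.

Then $\mathbb D=\sum_{k\ge1}2^{-k}\overline D_{\alpha_k}$ is a relative entropy, and it is regular by dominated convergence. Theorem 4.9 for $\mathcal C=\{q_{1/2}\}$ gives
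$$2f_{\mathbb D}(\varepsilon_k)\ge\mathbb D(q_1\|q_{1/2})-\mathbb D(q_{1-\varepsilon_k}\|q_{1/2})\ge2^{-k-1}\log2 .$$
Hence $f_{\mathbb D}(\varepsilon_k)/g(\varepsilon_k)\to\infty$.

## 6 Belavkin–Staszewski, geometric and Petz divergences

When a formula for $\mathbb D$ is available, Sections 4.2 and 4.3 can be replaced by a direct estimate. Let $r(K,\eta)$ be the supremum of $\mathbb D(\rho\|\tau)-\mathbb D(\rho_\eta\|\tau)$ over all pairs of states with $\rho\le K\tau$, in all dimensions.

**Lemma 6.1.** *Let $\delta\in(0,1)$ and $\eta\in(0,1/4]$. If $\frac12\|\rho-\sigma\|_1\le\eta\delta^2/4$, then for every full-rank state $\tau$ there is $\xi\ge0$ with $\mathbb D(\rho\|\tau+\xi)\le\mathbb D(\sigma\|\tau)$ and*
$$1+\operatorname{tr}\xi=(1+\delta)^2(1+2\eta)\,e^{r(4/\delta,\,2\eta)} .$$

*Proof.* Put $\tau_1=(\tau+\delta\rho)/(1+\delta)$ and $\tilde\rho=(1-\eta)\rho+\eta\tau_1$. Lemma 4.1, applied with $\tau_1$, gives an operator $\xi_0$ that we may enlarge to have trace $\delta$. The state $\tau_2=(\tau_1+\xi_0)/(1+\delta)$ then satisfies
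$$\mathbb D(\tilde\rho\|\tau_2)\le\mathbb D(\sigma\|\tau)+2\log(1+\delta).$$

Let $\rho^*=(1-2\eta)\rho+2\eta\tau_2$. Since $\tau_1\le2\tau_2$,
$$0\le\rho^*-\frac{1-2\eta}{1-\eta}\,\tilde\rho\le2\eta\tau_2 .$$
By (4), $\mathbb D(\rho^*\|\tau_2)\le\mathbb D(\tilde\rho\|\tau_2)+\log(1+2\eta)$. Also $\rho\le(4/\delta)\tau_2$, so $\mathbb D(\rho\|\tau_2)\le\mathbb D(\rho^*\|\tau_2)+r(4/\delta,2\eta)$.

Define $\tau+\xi$ to be the multiple of $\tau_2$ with the stated trace. It dominates $\tau$ because $\tau\le(1+\delta)^2\tau_2$. ∎

*Proof of Theorem 2.4.* Put $T=\tau^{-1/2}\rho\tau^{-1/2}$, so that $0\le T\le K$ and $\operatorname{tr}[\tau T]=1$. The Belavkin–Staszewski entropy is $\operatorname{tr}[\tau T\log T]$, and the geometric divergence is $\frac1{\alpha-1}\log\operatorname{tr}[\tau T^\alpha]$. Passing to $\rho_\eta$ replaces $T$ by $(1-\eta)T+\eta$.

We use superadditivity of $x\log x$, monotonicity of $x^\alpha$ for $\alpha>1$, and subadditivity of $x^\alpha$ together with $\operatorname{tr}[\tau T^\alpha]\ge K^{\alpha-1}$ for $\alpha<1$. These give, respectively,
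$$r(K,\eta)\le\begin{cases}\eta\log K+h_2(\eta)&\text{for the Belavkin–Staszewski entropy},\\[2pt] \frac{\alpha}{\alpha-1}\log\frac1{1-\eta}&\text{for }1<\alpha\le2,\\[2pt] \frac{1}{1-\alpha}\,\eta^\alpha K^{1-\alpha}&\text{for }0<\alpha<1.\end{cases}$$

For the Petz divergence of order $\alpha=1+\beta\in(1,2]$, let $Q(X)=\operatorname{tr}[X^\alpha\tau^{-\beta}]$. By continuity we may assume $\rho>0$. The divided difference of $x^\alpha$ is
$$\frac{x^\alpha-y^\alpha}{x-y}=x^\beta+y^\beta-(xy)^{\beta/2}\,\frac{\sinh((1-\beta)v)}{\sinh v},\qquad v=\tfrac12\log\frac xy .$$
The last quotient is the Fourier transform of a positive measure of mass $1-\beta$ [22, Chapter 5]. Hence, for a positive measure $\mu$ of that mass,
$$\frac{d}{ds}Q(\rho+s\tau)\Big|_{s=0}=2\operatorname{tr}[\rho^\beta\tau^{1-\beta}]-\int\operatorname{tr}\big[\tau\rho^{\beta/2-it}\tau^{-\beta}\rho^{\beta/2+it}\big]\,d\mu(t)\ge-K^\beta .$$
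Here we used $\|\rho^{\beta/2}\tau^{-\beta}\rho^{\beta/2}\|\le K^\beta$, which follows from operator monotonicity of $x^\beta$.

The function $Q$ is convex, and $Q(\rho)\ge1$. For $\eta K\le1/4$ we therefore have
$$Q(\rho_\eta)\ge(1-\eta)^\alpha(1-2\eta K)\,Q(\rho),$$
so that $r(K,\eta)=O_\alpha(\eta K)$.

Now apply Lemma 6.1 with small $\delta$. Take $\eta=\delta^{(2-\alpha)/\alpha}$ for the geometric divergences of order below one, and $\eta=\delta^2$ in the other cases. In each case $\operatorname{tr}\xi=O_\alpha(\delta)$. The admissible distances are $\delta^{(2+\alpha)/\alpha}/4$ and $\delta^4/4$, respectively. Larger distances are covered by $\xi=\rho$, after increasing the constant. ∎

## 7 Discussion

Independence of the conditioning dimension does not require convexity, a norm structure or superadditivity in the first argument. For optimized quantities, it follows from data processing and additivity on full-rank states, and from one additional qubit condition on all states. The optimization is essential: the Belavkin–Staszewski entropy satisfies the qubit condition, although its non-optimized conditional entropy is discontinuous [8].

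For a regular relative entropy, our proof determines $f_{\mathbb D}$ from its values on qubits. The resulting decay is very slow, because Lemma 4.7 iterates a rapidly growing function. We do not know whether Hölder continuity at one test pair implies a dimension-free Hölder bound, and we do not claim that the exponents in Theorem 2.4 are optimal. We also leave open whether regularized resource measures are continuous for every regular relative entropy. Theorem 4.9 does not decide this, since the trace distance and $\kappa$ both grow under tensor powers.
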